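\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\bc}{\mathbf{c}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bfseries A short proof that over-parametrized deep neural networks
fit the data and do not generalize well\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{0.3cm}

\noindent\textbf{Abstract}\\
Kohler and Krzy\.zak proved that gradient descent, applied to all weights of an
over-parametrized deep network with the logistic squasher, nearly minimizes the
empirical $L_2$ risk, and that the resulting regression estimate does not generalize
well. We give a short and self-contained proof for the same estimate under the same
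assumptions, with sharper bounds. The control of individual subnetworks during training
is replaced by counting: the initialization puts more subnetworks into every small cube
of the weight space than gradient descent can move away.

\section{Introduction}
\label{se1}

Neural networks with many more weights than observations can often be trained until they
reproduce their training data. What this means for prediction can be studied in
nonparametric regression. Let $(X,Y)$, $(X_1,Y_1)$, \dots, $(X_n,Y_n)$ be independent and
identically distributed with values in $\R^d\times\R$ and $\EXP\{Y^2\}<\infty$. An
estimate $m_n$ of the regression function $m(x)=\EXP\{Y|X=x\}$ is computed from the $n$
observations and is judged by its $L_2$ error
\[
\int |m_n(x)-m(x)|^2\,\PROB_X(dx),
\]
cf.\ Gy\"orfi et al.\ (2002).

Kohler and Krzy\.zak (2019, 2021) considered a linear combination of polynomially many
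deep subnetworks of fixed size, with all weights learned by gradient descent. Their main
theorem says that the training error comes within $1/(n\log n)$ of its minimum over all
functions. From this they deduced that the worst-case expected $L_2$ error does not tend
to zero, even for smooth $m$. Their proof of the main theorem uses eight lemmas and six
further steps (all numbering refers to the 2019 version). For each $X_i$ it selects one
subnetwork which initially approximates the indicator of $X_i$. It then follows these
subnetworks through the whole training, showing inductively that their last neurons stay
saturated and that the derivatives with respect to their inner weights stay exponentially
small.

Other analyses of gradient descent contain a stability argument of a similar kind.
Du et al.\ (2019) keep a Gram matrix close to its initial value. The short proof of
Nguyen (2021) for ReLU networks controls the weights, the least singular value of the
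last hidden layer and the risk in one joint induction. For the topology considered here,
Drews and Kohler (2022) choose the parameters so that all inner weights move little.
Kohler, Krzy\.zak and Molinero R\"omer (2026) compare the iterates with a good weight
vector near the starting point, which requires the construction of such a vector and a
bound on a linearization error.

In this article we prove the theorem of Kohler and Krzy\.zak without following any
particular subnetwork. We divide the range of the initial weights of a subnetwork into
cubes of side length two. With high probability every cube receives at least $5n^6$
subnetworks. The squared Euclidean distance of the whole weight vector from its starting
point is at most $4n^6$, so at any time at most $4n^6$ subnetworks have moved by more than
one. Hence every cube always has $n^6$ subnetworks nearby. In each gradient descent step
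we look only at the data point with the largest residual, and at a cube whose networks
approximate the indicator of this point. The outer weights of the subnetworks near this
cube make the gradient large, so the risk decreases geometrically. No bound on the
derivatives of saturated neurons, no Gram matrix and no interpolating comparison network
is needed. The two lemmas which remain are short as well: a crude bound on the Hessian
replaces the explicit computation of the gradient and its Lipschitz constant, and the
indicator is built from a single kind of neuron.

Several ingredients are known. The use of approximate indicators and outer weights to
obtain a gradient inequality in the sense of Polyak (1963) is due to Kohler and
Krzy\.zak (2019), and so is the distribution in the lower bound. The bound on the distance
from the starting point occurs in the proof of their Lemma 4, and in Braun et al.\ (2024).
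Approximate indicators are described by a neighborhood of one explicit weight vector in
Lemma 5 of Drews and Kohler (2022). Allen-Zhu, Li and Song (2019) and Oymak and
Soltanolkotabi (2019) use Euclidean bounds to count the ReLU units which change sign.
That the units remain spread over the parameter space is a central idea in the mean-field
analysis of Chizat and Bach (2018), and our counting can be seen as an elementary
counterpart for finite networks. In the lower bound we keep only the design points which
are observed once. This is a familiar device, see, e.g., the appendix of Sterkenburg (2026).

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix,
$\|\cdot\|_\infty$ for the maximum norm, $\nabla^2$ for the Hessian and $I_A$ for the
indicator of $A$. For $p=q+s$ with an integer $q\ge0$ and $s\in(0,1]$, a function is
$(p,C)$-smooth if its partial derivatives of order $q$ exist and are H\"older continuous
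with exponent $s$ and constant $C$.

Section \ref{se2} describes the estimate, Section \ref{se3} states the results, and
Section \ref{se4} contains the proofs.

\section{The over-parametrized neural network regression estimate}
\label{se2}

Let $\sigma(u)=1/(1+e^{-u})$. A \emph{subnetwork} has $k_0$ neurons in each of the layers
$1,\dots,L-1$ and one neuron in layer $L$. Starting from the components
$h_j^{(0)}=x^{(j)}$ of $x\in\R^d$, the values of its neurons are
\begin{equation}
\label{neuron}
h_i^{(r)}=\sigma\Big(\sum_j w_{i,j}^{(r-1)}\cdot h_j^{(r-1)}+w_{i,0}^{(r-1)}\Big)
\qquad(r=1,\dots,L),
\end{equation}
where $j$ runs through layer $r-1$. Its output is $\varphi_\bw(x)=h_1^{(L)}$, and its
weight vector $\bw$ has
\[
D=(L-2)\cdot(k_0^2+k_0)+k_0\cdot(d+2)+1
\]
components. The full network is
\[
f_\bc(x)=a_0+\sum_{k=1}^{k_n}a_k\cdot\varphi_{\bw_k}(x),
\qquad \bc=(a_0,a_1,\bw_1,\dots,a_{k_n},\bw_{k_n}).
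\]
(Kohler and Krzy\.zak write $c_{1,1,k}^{(L)}$ for $a_k$ and $f_{k,k}^{(L)}$ for
$\varphi_{\bw_k}$.) We denote its empirical $L_2$ risk and the least possible empirical
$L_2$ risk by
\[
F_n(\bc)=\frac1n\sum_{i=1}^n|f_\bc(X_i)-Y_i|^2
\quad\text{and}\quad
F_n^*=\min_{g:\R^d\to\R}\frac1n\sum_{i=1}^n|g(X_i)-Y_i|^2 .
\]

In the starting vector $\bc^{(0)}$ all outer weights $a_0,\dots,a_{k_n}$ are zero. The
components of $U=(\bw_1^{(0)},\dots,\bw_{k_n}^{(0)})$ are uniformly distributed on
$[-n^4,n^4]$, independently of each other and of the data. Gradient descent computes
\[
\bc^{(t+1)}=\bc^{(t)}-\lambda_n\cdot\nabla F_n(\bc^{(t)})\qquad(t=0,\dots,t_n-1),
\]
and the estimate is $m_n=f_{\bc^{(t_n)}}$.

\section{Main results}
\label{se3}

We begin with the training error.

\begin{theorem}
\label{th1}
Let $k_0,L\in\N$ satisfy $k_0\ge2d$ and $L\ge2$, and consider the estimate of
Section \ref{se2} with
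\[
k_n=n^{5D+2},\qquad \lambda_n=n^{-(8D+16L+7)},\qquad t_n=2\cdot n^{8D+16L+9}.
\]
For every sufficiently large $n$ there is a Borel set $C_n$, not depending on the data,
with $\PROB\{U\in C_n\}\ge1-e^{-n}$ and the following property. If $U\in C_n$, and if for
all $i,j\in\{1,\dots,n\}$
\begin{equation}
\label{data}
\|X_i\|_\infty\le1,\qquad |Y_i|\le n^2,\qquad
\|X_i-X_j\|_\infty\ge\frac1{(n+1)^3}\ \text{ unless }X_i=X_j,
\end{equation}
then
\[
F_n(\bc^{(t_n)})\le F_n^*+n^4\cdot e^{-n^6}.
\]
\end{theorem}

\noindent\textbf{Remark 1.}
After inserting the value of $D$, the parameters and the assumptions are exactly those of
Theorem 1 in Kohler and Krzy\.zak (2019). That theorem has probability $1-1/n$ and error
term $1/(n\log n)$, so it is contained in Theorem \ref{th1}. Since $D\ge7$, the parameters
satisfy
\begin{equation}
\label{par}
k_n\ge n^{4D+7},\qquad \lambda_n\cdot k_n\le n^{-8L-13},\qquad \lambda_n\cdot t_n=2n^2,
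\end{equation}
and the proof uses nothing else about them.

\medskip
The second result shows that, for a discrete design, a small training error forces a large
$L_2$ error, whatever the estimate.

\begin{theorem}
\label{th2}
Let $n\ge2$ and $b,\kappa_n>0$. Let $X$ be uniformly distributed on the points
$(k/n,0,\dots,0)$, $k=1,\dots,n$, and let $Y$ be independent of $X$ and uniformly
distributed on $\{-b,b\}$, so that $m=0$. Let $U$ be any random vector independent of the
data, and let $C_n$ be a Borel set. If an estimate $m_n$, computed from the data and $U$,
satisfies
\[
\frac1n\sum_{i=1}^n|m_n(X_i)-Y_i|^2\le F_n^*+\kappa_n
\]
almost surely on $\{U\in C_n\}$, then
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\ge\frac{b^2}{4}\cdot\PROB\{U\in C_n\}-3\kappa_n.
\]
\end{theorem}

\begin{corollary}
\label{co1}
For $p,C,c_1>0$ let $\mathcal D^{(p,C)}$ consist of the distributions of $(X,Y)$ for which
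$X\in[0,1]^d$ a.s., $\EXP\{Y^2|X=x\}\le c_1$ for all $x\in[0,1]^d$, and $m$ is
$(p,C)$-smooth. For all sufficiently large $n$ the estimate of Theorem \ref{th1} satisfies
\[
\sup_{(X,Y)\in\mathcal D^{(p,C)}}\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\ge\frac{c_1}{5}.
\]
\end{corollary}

\noindent\textbf{Proof.}
The distribution of Theorem \ref{th2} with $b=\sqrt{c_1}$ lies in $\mathcal D^{(p,C)}$, and
its samples satisfy (\ref{data}) almost surely once $n^2\ge b$. Theorems \ref{th1} and
\ref{th2} therefore give the lower bound $(1-e^{-n})\cdot c_1/4-3n^4e^{-n^6}$, which tends
to $c_1/4$. \hfill$\Box$

\medskip
\noindent\textbf{Remark 2.}
Distinct design points in Theorem \ref{th2} are at least $1/n$ apart, so the hypothesis of
Theorem 2 in Kohler and Krzy\.zak (2019) implies ours. Their bound
$1/5-n\kappa_n-\PROB\{U\notin C_n\}/2$ for $n\ge10$ follows by taking $b=1$. Their
Corollary 1 is stated with the constant $1/6$ for every $c_1>0$, but its proof uses $|Y|=1$
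and thus requires $c_1\ge1$. Corollary \ref{co1} gives $1/6$ for all $c_1\ge5/6$. For
smaller $c_1$ we claim only the constant $c_1/5$, which still excludes convergence to zero.

\section{Proofs}
\label{se4}

Both proofs use the usual decomposition of a sum of squares. For $x\in\{X_1,\dots,X_n\}$
let $\bar m_n(x)$ be the mean of those $Y_i$ for which $X_i=x$. Grouping equal design
points shows that every function $g$ satisfies
\begin{equation}
\label{orth}
\sum_{i=1}^n g(X_i)\cdot(\bar m_n(X_i)-Y_i)=0.
\end{equation}
Taking $g=f-\bar m_n$ we see that $\bar m_n$ attains $F_n^*$ and that, for every function $f$,
\begin{equation}
\label{pyth}
\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2-F_n^*=\frac1n\sum_{i=1}^n|f(X_i)-\bar m_n(X_i)|^2.
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

In this subsection the constants in $O(\cdot)$ and the meaning of ``$n$ sufficiently
large'' depend only on $d$, $k_0$ and $L$.

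\begin{lemma}
\label{le1}
Assume (\ref{data}) and $\|U\|_\infty\le n^4$, and let $n$ be sufficiently large. Then for
$t=0,\dots,t_n-1$
\begin{equation}
\label{dist}
\|\bc^{(t)}-\bc^{(0)}\|^2\le4n^6
\end{equation}
and
\begin{equation}
\label{desc}
F_n(\bc^{(t+1)})\le F_n(\bc^{(t)})-\frac{\lambda_n}{2}\cdot\|\nabla F_n(\bc^{(t)})\|^2.
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Put $B=2n^4$. In the \emph{first step} we verify
\begin{equation}
\label{smooth}
\lambda_n\cdot\|\nabla F_n(\bc)\|_\infty\le1
\quad\text{and}\quad
\lambda_n\cdot\|\nabla^2F_n(\bc)\|\le1
\qquad\text{for }\|\bc\|_\infty\le B.
\end{equation}
Let $\|x\|_\infty\le1$, so that all $h_j^{(r)}$ lie in $[-1,1]$, and let
$\partial,\partial'$ be partial derivatives with respect to any two weights. We claim that
$\partial h_j^{(r)}=O(B^r)$ and $\partial\partial'h_j^{(r)}=O(B^{2r})$. For $r=0$ these
derivatives vanish. If the claim holds for layer $r-1$, then by the product rule the
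argument $u$ of $\sigma$ in (\ref{neuron}) satisfies
\[
\partial u=O(1+B\cdot B^{r-1})=O(B^r),\qquad
\partial\partial'u=O(B^{r-1}+B\cdot B^{2r-2})=O(B^{2r}).
\]
The claim for layer $r$ follows, because $\sigma'$ and $\sigma''$ are bounded and
\[
\partial\sigma(u)=\sigma'(u)\cdot\partial u,\qquad
\partial\partial'\sigma(u)=\sigma''(u)\cdot\partial u\cdot\partial'u
+\sigma'(u)\cdot\partial\partial'u.
\]
By the same product rule, the first and second partial derivatives of
$a_k\cdot\varphi_{\bw_k}(x)$ are $O(B^{L+1})$ and $O(B^{2L+2})$. Different summands of
$f_\bc(x)$ have no weight in common, so the Hessian of $\bc\mapsto f_\bc(x)$ is block
diagonal with blocks of size at most $D+1$. Hence
\[
\|\nabla f_\bc(x)\|_\infty=O(B^{L+1}),\quad
\|\nabla f_\bc(x)\|^2=O(k_nB^{2L+2}),\quad
\|\nabla^2f_\bc(x)\|=O(B^{2L+2}).
\]
We insert these bounds and $|f_\bc(X_i)-Y_i|\le(k_n+2)\cdot B$ into
\begin{align*}
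\nabla F_n(\bc)&=\frac2n\sum_{i=1}^n(f_\bc(X_i)-Y_i)\cdot\nabla f_\bc(X_i),\\
\nabla^2F_n(\bc)&=\frac2n\sum_{i=1}^n\Big(\nabla f_\bc(X_i)\,\nabla f_\bc(X_i)^T
+(f_\bc(X_i)-Y_i)\cdot\nabla^2f_\bc(X_i)\Big).
\end{align*}
Both norms in (\ref{smooth}) are therefore $O(k_nB^{2L+3})=O(k_nn^{8L+12})$, and
(\ref{par}) yields (\ref{smooth}).

In the \emph{second step} we use induction on $t$. Let $0\le t<t_n$, and suppose that
(\ref{desc}) holds at all times $s<t$. The Cauchy--Schwarz inequality, $F_n\ge0$ and
$F_n(\bc^{(0)})=\frac1n\sum_iY_i^2\le n^4$ give
\[
\|\bc^{(t)}-\bc^{(0)}\|^2\le t\lambda_n^2\sum_{s=0}^{t-1}\|\nabla F_n(\bc^{(s)})\|^2
\le2t\lambda_n\cdot F_n(\bc^{(0)})\le4n^6,
\]
which is (\ref{dist}). Thus $\|\bc^{(t)}\|_\infty\le n^4+2n^3\le B-1$, and the first bound
in (\ref{smooth}) implies $\|\bc^{(t+1)}\|_\infty\le B$. So the second bound in
(\ref{smooth}) holds on the segment from $\bc^{(t)}$ to $\bc^{(t+1)}$, and Taylor's theorem
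gives
\[
F_n(\bc^{(t+1)})\le F_n(\bc^{(t)})-\lambda_n\|\nabla F_n(\bc^{(t)})\|^2
+\frac1{2\lambda_n}\|\lambda_n\nabla F_n(\bc^{(t)})\|^2,
\]
which is (\ref{desc}). \hfill$\Box$

\begin{lemma}
\label{le2}
Let $n$ be sufficiently large and $\delta=(n+1)^{-3}$. For every $z\in[-1,1]^d$ there is
$\bw(z)\in[-n^4,n^4]^D$ such that
\[
|\varphi_\bw(x)-I_{\{x=z\}}|\le\frac1{2n}
\]
for all $\bw$ with $\|\bw-\bw(z)\|_\infty\le3$ and all $x\in[-1,1]^d$ with $x=z$ or
$\|x-z\|_\infty\ge\delta$.
\end{lemma}

\noindent\textbf{Proof.}
Since $k_0\ge2d$, we can list the $d$ standard unit vectors and their negatives, with
repetitions if necessary, as $v_1,\dots,v_{k_0}$. Define $\bw^*$ by letting every neuron
compute $\sigma(\sqrt n\cdot(s-1/2))$, where
\[
s=\begin{cases}
v_i^T(x-z)/\delta&\text{for neuron $i$ of layer $1$},\\[2pt]
\sum_{j=1}^{k_0}h_j^{(r-1)}&\text{for every neuron of layer $r\ge2$}.
\end{cases}
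\]
Then $\|\bw^*\|_\infty\le\sqrt n\cdot((n+1)^3+1)\le n^4$.

Now consider a subnetwork with $\|\bw-\bw^*\|_\infty\le3$, and form $s$ from the values of
its own neurons. Each neuron has at most $k_0$ inputs, all in $[-1,1]$, so its value is
$\sigma(\sqrt n\cdot(s-1/2)+\eta)$ with $|\eta|\le3(k_0+1)$. Because of
$1-\sigma(u)=\sigma(-u)\le e^{-u}$, for large $n$ this value is
\[
\text{at most }\frac1{2n}\ \text{ if }s\le\frac14,
\qquad\text{and at least }1-\frac1{2n}\ \text{ if }s\ge\frac34 .
\]
If $x=z$, then $s=0$ throughout layer $1$, and inductively $s\le k_0/(2n)\le1/4$ in all
later layers. If $\|x-z\|_\infty\ge\delta$, then $s\ge1$ for some neuron of layer $1$, and
inductively $s\ge1-1/(2n)\ge3/4$ in all later layers. In both cases
$|\varphi_\bw(x)-I_{\{x\ne z\}}|\le1/(2n)$.

Reversing the signs of all $k_0+1$ weights of the last neuron preserves $\|\cdot\|_\infty$
and turns $\varphi_\bw$ into $1-\varphi_\bw$. So we can take for $\bw(z)$ the image of
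$\bw^*$ under this reflection. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}.}
Let $n$ be sufficiently large. We proceed in three steps.

In the \emph{first step} we define $C_n$. Partition $[-n^4,n^4]^D$ into $n^{4D}$ cubes of
side length two. Let $C_n\subseteq[-n^4,n^4]^{D\cdot k_n}$ be the set of those values of $U$
for which every cube contains $\bw_k^{(0)}$ for at least $5n^6$ indices $k$. For a fixed
cube the number $N$ of such indices is binomially distributed with parameters $k_n$ and
$n^{-4D}$. By Markov's inequality and (\ref{par}),
\[
\PROB\{N<5n^6\}\le2^{5n^6}\cdot\EXP\{2^{-N}\}
=2^{5n^6}\cdot\Big(1-\frac1{2n^{4D}}\Big)^{k_n}\le2^{5n^6}\cdot e^{-n^7/2}.
\]
Consequently $\PROB\{U\notin C_n\}\le n^{4D}\cdot2^{5n^6}\cdot e^{-n^7/2}\le e^{-n}$. From
now on we assume $U\in C_n$ and (\ref{data}).

In the \emph{second step} we prove
\begin{equation}
\label{pl}
\|\nabla F_n(\bc^{(t)})\|^2\ge n^4\cdot\big(F_n(\bc^{(t)})-F_n^*\big)
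\qquad(t=0,\dots,t_n-1).
\end{equation}
Fix $t$, put $\rho_i=f_{\bc^{(t)}}(X_i)-\bar m_n(X_i)$, and choose $l$ such that $|\rho_l|$
is maximal. At least $5n^6$ subnetworks start in the cube which contains the vector
$\bw(X_l)$ of Lemma \ref{le2}. By (\ref{dist}), at most $4n^6$ indices $k$ satisfy
$\|\bw_k^{(t)}-\bw_k^{(0)}\|>1$. Hence there are at least $n^6$ indices $k$ with
\[
\|\bw_k^{(t)}-\bw(X_l)\|_\infty\le3.
\]
For each of them, (\ref{orth}) with $g=\varphi_{\bw_k^{(t)}}$ and Lemma \ref{le2} give
\[
\Big|\frac{\partial F_n}{\partial a_k}(\bc^{(t)})\Big|
=\frac2n\,\Big|\sum_{i=1}^n\rho_i\cdot\varphi_{\bw_k^{(t)}}(X_i)\Big|
\ge\frac2n\,\bigg(\Big|\sum_{i:X_i=X_l}\rho_i\Big|-\frac1{2n}\sum_{i=1}^n|\rho_i|\bigg)
\ge\frac{|\rho_l|}{n}.
\]
The last inequality holds because $\rho_i=\rho_l$ whenever $X_i=X_l$, and
$|\rho_i|\le|\rho_l|$ for all $i$. Summing the squares over these $k$ we get
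$\|\nabla F_n(\bc^{(t)})\|^2\ge n^4\rho_l^2$. This implies (\ref{pl}), since
$F_n(\bc^{(t)})-F_n^*=\frac1n\sum_i\rho_i^2\le\rho_l^2$ by (\ref{pyth}).

In the \emph{third step} we combine (\ref{desc}) and (\ref{pl}). For every $t<t_n$ they give
\[
0\le F_n(\bc^{(t+1)})-F_n^*
\le\Big(1-\frac{\lambda_nn^4}{2}\Big)\cdot\big(F_n(\bc^{(t)})-F_n^*\big).
\]
Using $1-u\le e^{-u}$, $\lambda_nt_n=2n^2$ and $F_n(\bc^{(0)})\le n^4$ we arrive at
\[
F_n(\bc^{(t_n)})-F_n^*\le e^{-\lambda_nt_nn^4/2}\cdot F_n(\bc^{(0)})\le n^4\cdot e^{-n^6}.
\]
\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Let $S$ be the set of all $i\in\{1,\dots,n\}$ such that $X_j\ne X_i$ for every $j\ne i$.
Then
\[
\frac{\EXP|S|}{n}=\Big(1-\frac1n\Big)^{n-1}\ge\frac1e\ge\frac13 .
\]
For $i\in S$ we have $\bar m_n(X_i)=Y_i\in\{-b,b\}$, so the inequality
$(u+v)^2\le\frac43u^2+4v^2$ yields
\[
|m_n(X_i)|^2\ge\frac34\,b^2-3\,|m_n(X_i)-\bar m_n(X_i)|^2.
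\]
The points $X_i$ with $i\in S$ are distinct, and each has $\PROB_X$-measure $1/n$. By
(\ref{pyth}) and the assumption on $m_n$ we therefore have, almost surely on $\{U\in C_n\}$,
\[
\int|m_n(x)-m(x)|^2\,\PROB_X(dx)\ge\frac1n\sum_{i\in S}|m_n(X_i)|^2
\ge\frac34\,b^2\cdot\frac{|S|}{n}-3\kappa_n.
\]
We multiply by $I_{\{U\in C_n\}}$ and take expectations. Since $S$ and $U$ are independent,
this proves the theorem. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{ALS19}
Allen-Zhu, Z., Li, Y., and Song, Z. (2019). A convergence theory for deep learning via
over-parameterization. \emph{Proceedings of the 36th International Conference on Machine
Learning}, 242--252.

\bibitem{BKLW24}
Braun, A., Kohler, M., Langer, S., and Walk, H. (2024). Convergence rates for shallow
neural networks learned by gradient descent. \emph{Bernoulli} \textbf{30}, 475--502.

\bibitem{CB18}
Chizat, L., and Bach, F. (2018). On the global convergence of gradient descent for
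over-parameterized models using optimal transport. \emph{Advances in Neural Information
Processing Systems} \textbf{31}.

\bibitem{DK22}
Drews, S., and Kohler, M. (2022). On the universal consistency of an over-parametrized deep
neural network estimate learned by gradient descent. arXiv:2208.14283.

\bibitem{DLLWZ19}
Du, S. S., Lee, J. D., Li, H., Wang, L., and Zhai, X. (2019). Gradient descent finds global
minima of deep neural networks. \emph{Proceedings of the 36th International Conference on
Machine Learning}. arXiv:1811.03804.

\bibitem{GKKW02}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. (2002). \emph{A Distribution-Free
Theory of Nonparametric Regression}. Springer, New York.

\bibitem{KK19}
Kohler, M., and Krzy\.zak, A. (2019). Over-parametrized deep neural networks do not
generalize well. arXiv:1912.03925.

\bibitem{KK21}
Kohler, M., and Krzy\.zak, A. (2021). Over-parametrized deep neural networks minimizing the
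empirical risk do not generalize well. \emph{Bernoulli} \textbf{27}, 2564--2597.

\bibitem{KKM26}
Kohler, M., Krzy\.zak, A., and Molinero R\"omer, V. (2026). Estimation of a regression
function from dependent data by over-parametrized deep neural networks learned by gradient
descent. arXiv:2608.25718.

\bibitem{N21}
Nguyen, Q. (2021). On the proof of global convergence of gradient descent for deep ReLU
networks with linear widths. \emph{Proceedings of the 38th International Conference on
Machine Learning}. arXiv:2101.09612.

\bibitem{OS19}
Oymak, S., and Soltanolkotabi, M. (2019). Towards moderate overparameterization: global
convergence guarantees for training shallow neural networks. arXiv:1902.04674.

\bibitem{P63}
Polyak, B. T. (1963). Gradient methods for the minimisation of functionals. \emph{USSR
Computational Mathematics and Mathematical Physics} \textbf{3}, 864--878.

\bibitem{S26}
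Sterkenburg, T. F. (2026). Statistical learning theory and Occam's razor: Regularization.
arXiv:2608.04049.

\end{thebibliography}

\end{document}
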